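# A Classification of the Data Distributions That Realigned Diffusion Inpainting Recovers Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

RePaint⁺ corrects the bias of diffusion based inpainting by multiplying the denoiser by a scalar. Rout, Parulekar, Caramanis and Shakkottai proved that this gives exact recovery for a standard Gaussian on a subspace. We ask for which data distributions a scalar can suffice. Assuming only a finite second moment, we prove that a distribution that can be realigned over a range of noise variances is of one of two kinds. It is an isotropic Gaussian on a subspace, or a finite mixture of uniform measures on closed minimal submanifolds of centered spheres. For connected supports, the second kind consists exactly of the balanced measures. On these curved manifolds, a retuned RePaint⁺ converges linearly to the true sample at a fixed small noise variance, under suitable conditions on the mask. With the original coefficient, only the linear model can be realigned over a range of variances. On other manifolds its bias has the order of the variance $\beta$, except on Gaussian-weighted self-shrinkers of mean curvature flow, where it has order $\beta^2$.

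## 1 Introduction

We study when a pretrained Denoising Diffusion Probabilistic Model (DDPM) [HJA20] can fill in missing pixels with no error. RePaint [Lug+22] alternates denoising with restoring the known pixels. Rout et al. [RPCS23] analyzed this loop for a two-state diffusion with noise variance $\beta$ and data $\mathcal N(0,AA^T)$, where $A^TA=I$. They found that the denoiser shrinks clean samples by $\sqrt{1-\beta}$, so the loop converges to the wrong point. Their algorithm, RePaint⁺, divides this factor out. It then recovers the sample at a linear rate under every valid mask. They left nonlinear manifolds open.

A denoiser can in principle move each clean sample in its own direction, so it is surprising that one number repairs it. This suggests a question about the data: *for which distributions is the misalignment only a scalar?*

Later recovery results do not address this question. The analysis of [Rou+23] again uses a subspace. Leong and Traonmilin [LT25] treat convex bodies and mixtures of low-rank Gaussians, and they remove the bias by sending the noise variance to zero. Li and Yao [LY26] and Rawal [Raw26] compute how curvature biases Gaussian smoothing at small noise.

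Two classical lines of work are closer. In statistics, a linear posterior mean forces a Gaussian prior [DY79], and so does a linear posterior median [BDLP23]. Those results assume linearity on the whole observation space. Realignment requires it only on the support of the prior, which may be a null set of unknown shape. In geometric measure theory, Mattila and Preiss [MP95] study measures for which each point of the support is the barycenter of every ball around it. Kirchheim and Preiss [KP02] study measures that give equal mass to equal balls centered on the support. Our condition has a similar form, but it involves an unknown dilation at each scale.

### 1.1 Contributions

Our main result is a rigidity theorem for realignable distributions (**Theorem 3**). It assumes no smoothness, so the manifold hypothesis is one of its conclusions. For connected supports it gives an exact characterization (**Corollary 4**). With the coefficient $1/\sqrt{1-\beta}$, it shows that the data model of [RPCS23] is necessary (**Corollary 5**).

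Next, we measure the error on manifolds that cannot be realigned. The limiting inpainting error is comparable to a bias that does not depend on the mask (**Theorem 6**). For RePaint⁺, this bias has order $\beta$, has order $\beta^2$, or vanishes, and we identify each case (**Theorem 7**).

Finally, we prove exact recovery at a fixed noise variance on the curved manifolds that the classification produces (**Theorem 8**). Appendix B gives closed-form examples.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(x,r)$ for a ball. At a point $x$ of a submanifold, $P_x$ and $N_x$ are the tangent and normal projections, $x^\top=P_xx$, and $x^\perp=N_xx$. The second fundamental form is $\mathrm{II}$, with Hilbert–Schmidt norm $|\mathrm{II}|$. The mean curvature vector is $H=\operatorname{tr}\mathrm{II}$. A sphere is *centered* if its center is the origin.

## 2 Background on Realigned Inpainting

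### 2.1 Two-State Diffusion

Let $Y\sim q$ be a sample in $\mathbb R^d$, and let $S$ be the support of $q$. For $\beta\in(0,1)$, put $a=\sqrt{1-\beta}$. The forward process outputs $aY+\sqrt\beta\,G$, where $G\sim\mathcal N(0,I)$. The two-state DDPM loss is the mean squared error in predicting $Y$. Its minimizer is the posterior mean

$$
\mu_\beta(x)=\frac1{p_\beta(x)}\int y\,e^{-\|x-ay\|^2/2\beta}\,dq(y),\qquad p_\beta(x)=\int e^{-\|x-ay\|^2/2\beta}\,dq(y).
$$

For $q=\mathcal N(0,AA^T)$, this is the linear map $aAA^T$ found in [RPCS23]. We write $\mathbb E_x$ and $\operatorname{Cov}_x$ for the posterior expectation and covariance at $x$. Differentiating gives Tweedie's formulas:

$$
a\mu_\beta(x)=x+\beta\nabla\log p_\beta(x),\qquad \nabla\mu_\beta(x)=\frac a\beta\operatorname{Cov}_x. \tag{1}
$$

### 2.2 Resampling and Realignment

Let $x_*\in S$ be the true sample, and let $D$ be the diagonal projection onto the missing coordinates. Given an alignment coefficient $\omega$, put $T=\omega\mu_\beta$. The algorithm computes

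$$
x^0=T(x^{\rm init}),\qquad x^r=T\big(Dx^{r-1}+(I-D)x_*\big). \tag{2}
$$

Two-state RePaint uses $\omega=1$, and RePaint⁺ uses $\omega=1/a$. The multi-state algorithm of [RPCS23] allows general coefficients. Its last resampling loop is also (2), initialized by the earlier states.

## 3 Theoretical Results

We first reduce exact recovery to a property of $q$ (§3.1). We then classify the distributions with this property and analyze the iteration (§3.2).

### 3.1 Problem Setup

If $x^r\to x_*$ in (2), then $T(x_*)=x_*$ by continuity. We therefore call $q$ **realignable at $\beta$** if some $\omega\in\mathbb R$ satisfies

$$
\omega\,\mu_\beta(x)=x\qquad\text{for all }x\in S. \tag{3}
$$

The fixed points of $T$ form a closed set. So if $q$ is not realignable at $\beta$, then for every $\omega$ there is a set of samples of positive probability that is not recovered under any mask or any initialization.

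### 3.2 Main Findings

**Assumption 1.** *The distribution $q$ has a finite second moment and is not a point mass.*

**Assumption 2.** *The support $S$ is a connected smooth embedded submanifold of dimension $k\ge1$ without boundary. The distribution $q$ has a smooth positive density $f$ with respect to its volume measure.*

Assumption 1 is in force throughout. Assumption 2 is imposed only in §3.2.2.

#### 3.2.1 Realignable Distributions

**Theorem 3 (Classification).** *Suppose that, for some $\beta_0>0$, the distribution $q$ is realignable at infinitely many $\beta\in[\beta_0,1)$. Then it is realignable at every $\beta\in(0,1)$. Its mean is zero, its covariance is a multiple of an orthogonal projection, and one of the following holds.*

- **(G)** *$q=\mathcal N(0,vAA^T)$, where $v>0$ and $A^TA=I$.*
- **(S)** *$S$ is a finite disjoint union of compact connected real-analytic manifolds without boundary. Each is a point or a minimal submanifold of a centered sphere. On each, $q$ is a multiple of the volume measure.*

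*Proof.* See Appendix A.2.

Call $q$ **balanced** if $S$ lies in a centered sphere and, for every $x\in S$, the vector $\mathbb E[\,Y\mid\langle Y,x\rangle\,]$ is almost surely a multiple of $x$. For finite sets, this is Leech's condition of equilibrium under all force laws [Lee57, CEKS10].

**Corollary 4.** *If $S$ is connected, then the hypothesis of Theorem 3 holds if and only if $q$ is of type (G) or is balanced.*

**Corollary 5.** *Fix $\beta_0\in(0,1)$. Equation (3) holds with $\omega=1/\sqrt{1-\beta}$ for infinitely many $\beta\in[\beta_0,1)$ if and only if $q=\mathcal N(0,AA^T)$ with $A^TA=I$.*

*Proof.* See Appendix A.3 for both corollaries.

These statements have three consequences.

**Most models cannot be repaired:** Theorem 3 excludes Gaussians with unequal nonzero eigenvalues, mixtures of Gaussians on distinct subspaces, manifolds with boundary, and nonuniform densities on spheres. For each of them, exact recovery fails for every coefficient, except possibly at a set of variances that can accumulate only at $0$. In particular, the orthonormality assumption of [RPCS23] cannot be dropped.

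**Some curved models can:** Suppose a compact group of orthogonal maps acts transitively on $S$, and the stabilizer of $x$ fixes only the multiples of $x$ in the span of $S$. Then the invariant measure is balanced, because $\mathbb E[Y\mid\langle Y,x\rangle]$ is fixed by the stabilizer. This is the group-balanced criterion of [CEKS10]. It covers spheres, rank-one matrices of unit norm, rotation matrices, and centered projection matrices of a given rank.

**One variance does not force rigidity:** For each $\beta$, there is a cylinder that is realignable at that variance and is of neither type (Appendix B).

#### 3.2.2 Residual Bias on a General Manifold

Define the **bias** $b_\beta(x)=\omega\mu_\beta(x)-x$. Put $\lambda=\|P_{x_*}D\|$, which in the linear model is the parameter $\lambda_{\max}$ of [RPCS23].

**Theorem 6 (Bias determines error).** *Let Assumption 2 hold, let $\lambda^2<\rho<1$, and suppose $\omega=\omega(\beta)\to1$ as $\beta\to0$. There are $\delta,\beta_1>0$ with the following property. If $\beta<\beta_1$ and $\|D(x^0-x_*)\|\le\delta$, then the iterates have a limit $\hat x$, and for $r\ge1$,*

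$$
\|x^r-\hat x\|\le4\delta\rho^{r-1},\qquad \frac13\|b_\beta(x_*)\|\le\|\hat x-x_*\|\le\frac3{1-\rho}\|b_\beta(x_*)\|.
$$

*Proof.* See Appendix A.4.

A submanifold is a **self-shrinker** if $H=-x^\perp$. These are the shapes that contract homothetically under mean curvature flow [Hui90, CM12]. They include linear subspaces, the $k$-sphere of radius $\sqrt k$, cylinders over that sphere, and Angenent's torus [Ang92].

**Theorem 7 (Order of the bias).** *Let Assumption 2 hold, and take $\omega=1/\sqrt{1-\beta}$.*

1. *Locally uniformly on $S$,*
$$
b_\beta(x)=\beta\Big(\nabla_S\log f+x^\top+\tfrac12(H+x^\perp)\Big)+O(\beta^2).
$$
*The leading term vanishes identically if and only if $S$ is a self-shrinker and $f\propto e^{-\|x\|^2/2}$.*

2. *In that case,*
$$
\liminf_{\beta\to0}\frac{\|b_\beta\|_{L^2(q)}}{\beta^2}\ \ge\ \frac{\mathbb E_q|\mathrm{II}|^2}{4\sqrt k}.
$$
*Moreover, if $b_\beta$ vanishes on $S$ for a single $\beta$, then $S$ is a linear subspace.*

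*Proof.* See Appendix A.5.

Thus the coefficient derived for subspaces also cancels the leading bias on every Gaussian-weighted self-shrinker. On these manifolds, curvature prevents any further cancellation. The two-sphere of radius $\sqrt2$ attains the bound in part 2.

#### 3.2.3 Exact Recovery on Curved Manifolds

For global convergence we use the secant version of $\lambda$:

$$
\Lambda=\sup_{y\in S\setminus\{x_*\}}\frac{\|D(y-x_*)\|}{\|y-x_*\|}.
$$

It satisfies $\lambda\le\Lambda$, with equality for a subspace.

**Theorem 8 (Exact recovery).** *Let $q$ be balanced with connected support, and let $\omega$ be the coefficient in (3). Let $\lambda^2<\rho<1$, and suppose one of the following holds.*

1. *$\Lambda^2<1/2$, and $x^{\rm init}$ is arbitrary.*
2. *The known pixels determine $x_*$ within $S$, the norm $\|Dy\|$ is constant on $S$, and $x^{\rm init}=(I-D)x_*$.*

*Then there are $C,\beta_1>0$, independent of $x^{\rm init}$, such that every fixed $\beta<\beta_1$ gives $\|x^r-x_*\|\le C\rho^r$ for all $r$.*

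*Proof.* See Appendix A.6.

**Universal masks beyond subspaces:** Case 2 applies to phase synchronization data. There, one denoiser at one variance recovers every sample from every set of entries that determines it (Appendix B).

## 4 Conclusion

Over a range of variances, a scalar removes the bias of resampling only for isotropic Gaussians on subspaces and for certain measures on spheres. The balanced spherical measures give exact recovery theorems on curved manifolds. The original RePaint⁺ coefficient singles out the linear model exactly, and self-shrinkers to first order.

Our results concern the exact denoiser, and the thresholds $\beta_1$ are not explicit. For disconnected supports, we have shown only that (G) or (S) is necessary. Classifying the distributions that are realignable at a single variance remains open.

## Appendix A. Technical Proofs

### A.1 Preliminaries

We use the following standard facts about semialgebraic sets [BCR98, Dri98].

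- A real algebraic set has finitely many connected components, each closed and semialgebraic. Any two points of a component are joined in it by a continuous path that is $C^1$ off a finite set.
- A nonempty semialgebraic set is an analytic submanifold near some of its points.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on a half-line is eventually continuous and monotone.

The next lemma is Laplace's method. Related expansions appear in [LY26, Raw26].

**Lemma 9.** *Suppose that near $x_*$, the support $S$ is a smooth $k$-dimensional submanifold on which $q$ has a smooth positive density $f$. Near $x_*$, the map $(x,\beta)\mapsto\mu_\beta(x)$ extends smoothly to $\beta=0$, where it equals the nearest-point projection $\pi$ onto $S$. Uniformly for $x\in S$ near $x_*$,*

$$
\nabla\mu_\beta(x)=P_x+O(\beta),\qquad \mu_\beta(x)=x+\beta\big(\nabla_S\log f+\tfrac12x^\top+\tfrac12H\big)+O(\beta^2).
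$$

*Proof.* For $\xi$ near $x_*$, define $h$ by

$$
(2\pi t)^{-k/2}\int e^{-\|\xi-y\|^2/2t}\,dq(y)=e^{-\operatorname{dist}(\xi,S)^2/2t}\,h(\xi,t).
$$

On $S$, the function $y\mapsto\|\xi-y\|^2/2$ has a unique minimum at $\pi(\xi)$, with Hessian $I-\langle\xi-\pi(\xi),\mathrm{II}\rangle$. Insert a smooth cutoff around $x_*$. The discarded part of $h$ is $O(e^{-c/t})$, with all its derivatives. By the Morse lemma with parameters, the remaining part is the heat semigroup of $\mathbb R^k$, evaluated at the origin, applied to a smooth compactly supported function that depends smoothly on $\xi$. Hence $h$ is smooth up to $t=0$, and

$$
h(\xi,0)=f(\pi(\xi))\det\big(I-\langle\xi-\pi(\xi),\mathrm{II}\rangle\big)^{-1/2}.
$$

By (1), $\mu_\beta(x)=\pi(\xi)+t\nabla_\xi\log h(\xi,t)$, where $\xi=x/a$ and $t=\beta/a^2$. For $x\in S$ we have $\nabla\pi(x)=P_x$, so $\pi(x/a)=x+\beta x^\top/2+O(\beta^2)$. Also $\nabla\log h(x,0)=\nabla_S\log f+H/2$. ∎

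### A.2 Proof of Theorem 3

Here we index $p$ and $\mu$ by $a$, and always $\beta=1-a^2$. Put

$$
s=\frac a\beta,\qquad \eta=\frac{a^2}\beta,\qquad Z_a(x)=e^{\|x\|^2/2\beta}p_a(x)=\int e^{s\langle x,y\rangle-\eta\|y\|^2/2}\,dq(y).
$$

Then $\nabla\log Z_a=s\mu_a$. The denoiser of $\mathcal N(0,vI)$ is multiplication by

$$
\kappa_v(a)=\frac{av}{\beta+a^2v}.
$$

Every probability measure $q$ satisfies

$$
q(B(x,1))\,e^{-((1-a)\|x\|+1)^2/2\beta}\ \le\ p_a(x)\ \le\ e^{-\|x-a\mu_a(x)\|^2/2\beta}. \tag{4}
$$

The upper bound is Jensen's inequality applied to $1/p_a(x)=\mathbb E_x\,e^{\|x-aY\|^2/2\beta}$. Covering $S$ by unit balls around a maximal $1$-separated subset of $S$ gives

$$
q(B(x,1))\le Ce^{-c\|x\|^2/2+C\|x\|}\ \text{ on }S\quad\Longrightarrow\quad \mathbb E\,e^{c'\|Y\|^2/2}<\infty\ \text{ for all }c'<c. \tag{5}
$$

In particular, if $\mu_a(x)=\kappa x$ on $S$ for one $a$ and some $\kappa<1$, then $q$ is sub-Gaussian, because $1-a\kappa>1-a$.

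We first show that $S$ is semialgebraic. The idea of describing a support through Gaussian integrals comes from [KP02].

**Lemma 10.** *Under the hypothesis of Theorem 3, $q$ is sub-Gaussian. There is a function $\kappa$, analytic on $[0,1)$, such that $\mu_a(x)=\kappa(a)x$ for all $x\in S$ and all $a$. Moreover:*

1. *$\mathbb EY=0$, $\kappa(0)=0$, and $\kappa(a)\to1$ as $a\uparrow1$. The covariance of $q$ is $\kappa'(0)>0$ times the projection onto the span of $S$.*
2. *The set $V=\{x:\mu_a(x)=\kappa(a)x\text{ for all }a\}$ is algebraic, and $S$ is a union of connected components $S_1,\dots,S_n$ of $V$.*
3. *With $\ell=(1-a\kappa)/\beta$, there are functions $C_j,\sigma_j,\Gamma$ such that, for $x\in S_j$,*
$$
Z_a(x)=C_j(a)e^{s\kappa\|x\|^2/2},\qquad p_a(x)=C_j(a)e^{-\ell\|x\|^2/2}, \tag{6}
$$
$$
\operatorname{tr}\operatorname{Cov}_x=\Gamma(a)\|x\|^2+\sigma_j(a). \tag{7}
$$
*If $\kappa=\kappa_v$, then $\Gamma=0$.*

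*Proof.* For each $x$, the map $a\mapsto\mu_a(x)$ is analytic on $(0,1)$. By dominated convergence, it tends to $\mathbb EY$ as $a\to0$. Fix a nonzero $x_1\in S$ and set $\kappa(a)=\langle\mu_a(x_1),x_1\rangle/\|x_1\|^2$.

The identity $\mu_a(x)=\kappa(a)x$ on $S$ holds for a set of $a$ with an accumulation point in $[0,1)$. If that point is positive, the identity holds on all of $(0,1)$. In either case it holds along a sequence $a_i\to0$. Then $\kappa(a_i)x\to\mathbb EY$ for two distinct points $x$, so $\kappa(a_i)\to0$ and $\mathbb EY=0$. By the remark after (5), $q$ is sub-Gaussian.

It follows that $Z_a(x)$ and $\mu_a(x)$ are analytic at $a=0$ as well. Their Taylor coefficients are polynomials in $x$, since $Z_0=1$. Hence the identity holds for all $a$, and $V$ is algebraic. The first Taylor coefficient gives $\operatorname{Cov}(q)\,x=\kappa'(0)x$ on $S$. Here $\kappa'(0)>0$ because $q$ is not a point mass.

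The gradient of $\log Z_a(x)-s\kappa\|x\|^2/2$ vanishes on $V$. Integrating along paths gives (6) on each component of $V$.

From the definition of $p_a$, we have $-2\beta\log p_a(x)\to\operatorname{dist}(x,S)^2$ as $a\uparrow1$. At $x_1$, the upper bound in (4) now gives $\kappa\to1$, and so $\beta\ell\to0$. By (6), $\operatorname{dist}(\cdot,S)$ is constant on each component of $V$. Thus every component that meets $S$ lies in $S$.

Finally, $\partial_a\log Z_a(x)=s'\kappa\|x\|^2-\eta'\,\mathbb E_x\|Y\|^2/2$ on $S$. Comparing with (6) gives (7), where $\Gamma=(s'\kappa-s\kappa')/\eta'-\kappa^2$. This depends only on $\kappa$. It vanishes for $\kappa_v$, because the posterior covariance of $\mathcal N(0,vI)$ does not depend on $x$. ∎

For compact supports, we continue the denoiser analytically to negative noise variance.

**Lemma 11.** *In the setting of Lemma 10, suppose $S$ is compact. Then $\kappa\ne\kappa_v$ for every $v>0$, and $\|x\|$ is constant on each $S_j$.*

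*Proof.* The integrals defining $Z_a$ and $Z_a\mu_a$ are holomorphic in $a$ on $\Omega=\mathbb C\setminus\{\pm1\}$. So $\kappa$ extends meromorphically to $\Omega$, and $\mu_a(x)=\kappa(a)x$ persists for $x\in S$.

Take $x\in S$ of maximal norm $R$. For real $a>1$, the posterior formula still defines a probability measure. As $a\downarrow1$, its weight is proportional, up to bounded factors, to $e^{\|x-y\|^2/2|\beta|}$. It therefore concentrates on the points farthest from $x$. Since $\langle x,y\rangle\le R^2-\|x-y\|^2/2$ on $S$,

$$
\limsup_{a\downarrow1}\kappa(a)<1=\lim_{a\uparrow1}\kappa(a). \tag{8}
$$

This excludes the rational function $\kappa_v$, which is continuous at $1$.

Now suppose that $x,x'\in S_j$ have different norms. Put $g=s\kappa\,(\|x\|^2-\|x'\|^2)/2$. By (6) and analytic continuation, $e^g=Z_a(x)/Z_a(x')$ off a discrete subset of $\Omega$. The right side is meromorphic, whereas a pole of $g$ would be an essential singularity of $e^g$. Hence $g$ is holomorphic on $\Omega$.

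Use the variable $z=1/(a-1)$, and let $F(z)$ be either $Z_a(x)$ or $Z_a(x')$. For $|z|\ge1$ we have $\log|F(z)|\le C|z|$. The mean of $\log|F|$ over the circle $|z|=L$ is a finite convex function of $\log L$, so it is at least $-C(1+\log L)$. Therefore the mean of $\big|\log|F|\big|$ is $O(L)$, and so is the mean of $|\operatorname{Re}g|$.

The Laurent coefficients of $g$ then satisfy

$$
g_mL^m+\overline{g_{-m}}\,L^{-m}=\frac1\pi\int_0^{2\pi}\operatorname{Re}g(Le^{i\theta})\,e^{-im\theta}\,d\theta=O(L).
$$

So $g_m=0$ for $m\ge2$, and $g$ has at most a simple pole at $a=1$. Since $s$ has a simple pole there, $\kappa$ is holomorphic at $1$. This contradicts (8). ∎

**Lemma 12.** *In the setting of Lemma 10, if $S$ is compact, then (S) holds.*

*Proof.* Let $M=S_j$ have more than one point. By Lemma 11, it lies in a centered sphere of some radius $R$. Let $U$ be the set of points near which $M$ is an analytic $k$-dimensional submanifold, where $k$ is chosen so that $U\ne\emptyset$.

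*The measure is uniform on $U$.* We adapt the argument of [Chr70]. For $x,y\in M$, we have $\|x-ay\|^2=a\|x-y\|^2+(1-a)^2R^2$. By (6), $p_a$ is constant on $M$, and the other components of $S$ are at positive distance from $M$. So, with $t=\beta/a$, there is a function $K$ such that

$$
\int_Me^{-\|x-y\|^2/2t}\,dq(y)=K(t)+O(e^{-c/t})\qquad\text{uniformly in }x\in M.
$$

Integrate against $(2\pi t)^{-k/2}\phi(x)\,d\mathrm{vol}(x)$, where $\phi\in C_c(U)$, and let $t\to0$. By Fubini's theorem, the left side tends to $\int\phi\,dq$. Hence $(2\pi t)^{-k/2}K(t)$ has a limit $\theta$, and $q=\theta\,\mathrm{vol}$ on $U$. We have $\theta>0$ because $U$ is relatively open in $S$.

*There are no singular points.* By (1) and (7), $\operatorname{tr}\nabla\mu_a$ is constant on $M$. By Lemma 9, applied at a point of $U$, it tends to $k$. Fix $a$ close to $1$. Then at every point of $M$, the positive semidefinite matrix $\nabla\mu_a/\kappa$ has trace less than $k+1$. Its eigenvalue $1$ therefore has multiplicity at most $k$.

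Thus the analytic map $x\mapsto\mu_a(x)/\kappa-x$ vanishes on $M$ and has rank at least $d-k$ there. By the implicit function theorem, near any $x\in M$ the set $M$ lies in a connected analytic $k$-dimensional submanifold $M'$.

If $x\in\overline U$, then $U$ contains a nonempty open subset of $M'$. The polynomials defining $V$ then vanish on all of $M'$. As $M$ is a component of $V$, we get $M'\subset M$, so $x\in U$. Hence $U$ is open and closed in $M$, and $U=M$.

*The manifold is minimal.* On $M$ we have $x^\top=0$ and constant density. Lemma 9 gives $(\kappa-1)x=\beta H/2+O(\beta^2)$. So $H$ is radial, which means that $M$ is minimal in its sphere. ∎

We turn to unbounded supports. If $S_j$ is unbounded, then semialgebraic selection gives a curve $\gamma$ and a unit vector $u$ such that, for large $t$,

$$
\gamma(t)\in S_j,\qquad \|\gamma(t)\|=t,\qquad \gamma(t)/t\to u. \tag{9}
$$

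**Lemma 13.** *In the setting of Lemma 10, if $S$ is unbounded, then $\kappa=\kappa_v$ for some $v>0$.*

*Proof.* Let $c_*=\sup\{c:\mathbb Ee^{c\|Y\|^2/2}<\infty\}$, which is positive. For $0<c<c_*$,

$$
p_a(x)\le C\sup_y e^{-c\|y\|^2/2-\|x-ay\|^2/2\beta}=C\exp\Big(-\frac{\|x\|^2}{2(\beta+a^2/c)}\Big).
$$

Comparing with (6) along $\gamma$ gives $\ell(a)\ge1/(\beta+a^2/c_*)$. For small $a$ we have $\kappa>0$, that is, $\ell<1/\beta$. So $c_*$ is finite.

Next, (4), (5) and (6) give $c_*\ge\ell(a)-(1-a)^2/\beta$. Hence $\limsup_{a\uparrow1}\ell(a)\le c_*$.

Take $\tilde a\in(a,1)$, with corresponding $\tilde\eta>\eta$, and put $K=\eta\tilde\eta/(\tilde\eta-\eta)$. The inequality $\eta\|y-\xi\|^2\le\tilde\eta\|y-\tilde\xi\|^2+K\|\xi-\tilde\xi\|^2$ yields

$$
p_a(x)\ge p_{\tilde a}(\tilde x)\,e^{-K\|x/a-\tilde x/\tilde a\|^2/2}.
$$

Set $x=\gamma(t)$ and $\tilde x=\gamma(\tau t)$, where $\tau>0$. Letting $t\to\infty$ gives $\ell(a)\le\ell(\tilde a)\tau^2+K(1/a-\tau/\tilde a)^2$. Letting $\tilde a\uparrow1$ then gives

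$$
\ell(a)\le\inf_{\tau>0}\Big(c_*\tau^2+\frac{(1-a\tau)^2}\beta\Big)=\frac1{\beta+a^2/c_*}.
$$

The two bounds on $\ell$ agree. Equivalently, $\kappa=\kappa_v$ with $v=1/c_*$. ∎

The last step passes to a limit measure at infinity, in the spirit of [Pre87].

**Lemma 14.** *Let $q$ be any probability measure on $\mathbb R^d$ such that $\mu_a(x)=\kappa_v(a)x$ for all $a\in(0,1)$ and $x\in S$. Then $q=\mathcal N(0,vP)$ for an orthogonal projection $P$, possibly zero.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial, and a point mass that satisfies the hypothesis must sit at $0$. Any other $q$ is sub-Gaussian, because $\kappa_v(a)<1$ for small $a$. So Lemma 10 applies.

We may assume that $S$ spans $\mathbb R^d$. Then $\operatorname{Cov}(q)=vI$. Since $\Gamma=0$, letting $a\to0$ at fixed $x$ in (6) and (7) gives

$$
C_i(a)\to1,\qquad \sigma_i(a)\to dv\qquad\text{for every }i. \tag{10}
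$$

By Lemma 11, $S$ is unbounded. Take $S_j$, $\gamma$ and $u$ as in (9).

*Step 1: The support follows a ray.* For $x\in S_j$, the posterior has mean $\kappa x$ and total variance $\sigma_j(a)$. So $\operatorname{dist}(\kappa x,S)^2\le\sigma_j(a)$. Taking $x=\gamma(t/\kappa)$ and $a\to0$ gives $\operatorname{dist}(tu,S)^2\le dv$ for all $t>0$. Define

$$
S'=\{z\in u^\perp:\operatorname{dist}(tu+z,S)\to0\text{ as }t\to\infty\}.
$$

A semialgebraic choice of a nearest point to $tu$ differs from $tu$ by a bounded vector, which must converge. The component of the limit in $u^\perp$ lies in $S'$, so $S'\ne\emptyset$. If $z\in u^\perp\setminus S'$, then $\operatorname{dist}(tu+z,S)$ is eventually monotone, and hence eventually bounded away from zero.

*Step 2: Translate along the ray.* Put $\nu=e^{\|y\|^2/2v}q$ and $w=w(a)=\beta v/(\beta+a^2v)$. As $a$ varies, $w$ covers $(0,v)$. We have

$$
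\frac{\|x-ay\|^2}\beta+\frac{\|y\|^2}v=\frac{\|y-\kappa x\|^2}w+\ell\|x\|^2. \tag{11}
$$

So for $x\in S_i$, the measure $e^{-\|y-\kappa x\|^2/2w}\nu$ has mass $C_i(a)$, and its normalization is the posterior at $x$.

Let $\nu_t$ be the translate of $\nu$ by $-tu$. For $z\in S'$, choose a semialgebraic curve $x(t)=tu+z+o(1)$ in $S$. It eventually stays in one component $S_i$. Put $z_t=\kappa x(t/\kappa)-tu$, so that $z_t\to\kappa z$. For large $t$,

$$
e^{-\|y-z_t\|^2/2w}\nu_t\ \text{ has mass }C_i(a),\text{ barycenter }z_t,\text{ and total variance }\sigma_i(a). \tag{12}
$$

Since $S'$ is nonempty, the mass identity implies $\sup_{t\ge0}\int e^{-\|y\|^2/2w_0}\,d\nu_t<\infty$ for every $w_0\in(0,v)$. To see this, choose $a$ with $w(a)>w_0$.

Therefore the averages $L^{-1}\int_0^L\nu_t\,dt$ converge vaguely to a measure $\nu_\infty$ along some sequence $L\to\infty$. Integrals also converge for every continuous function bounded by $Ce^{-\|y\|^2/2w_0}$ with $w_0<v$. The limit is invariant under translations along $u$, so $\nu_\infty=\mathrm{Leb}_{\mathbb Ru}\otimes\nu'$. By Step 1, the support of $\nu'$ lies in $S'$.

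The same bounds allow us to pass to the limit in (12). For $z\in S'$, the measure $e^{-\|y-\kappa z\|^2/2w}\nu_\infty$ has mass $C_i(a)$, barycenter $\kappa z$, and total variance $\sigma_i(a)$.

*Step 3: Count dimensions.* The measure $e^{-\|y\|^2/2v}\nu'$ is nonzero. It is finite by (10) and Fatou's lemma as $a\to0$. Normalize it to a probability measure $q'$ on $u^\perp$. By (11) and Step 2, $q'$ satisfies the hypothesis of the lemma.

By induction, $q'$ is Gaussian with variance $v$ on a subspace of some dimension $k'$. Thus $\nu_\infty$ is a multiple of Lebesgue measure on a subspace of dimension $k'+1$, and $\sigma_i(a)=(k'+1)w(a)$. Letting $a\to0$ and using (10) gives $k'+1=d$. Hence $S'=u^\perp$, and $\operatorname{dist}(tu+z,S)\to0$ for every $z\in\mathbb R^d$.

*Step 4: Identify $q$.* Suppose a nonzero polynomial $Q$ vanishes on $S$. Write $Q(tu+z)=\sum_{i\le m}t^iQ_i(z)$ with $Q_m\ne0$. Given $z$, choose $z_t\to z$ with $tu+z_t\in S$. Dividing by $t^m$ and letting $t\to\infty$ gives $Q_m(z)=0$. This holds for all $z$, a contradiction.

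So $V=\mathbb R^d$, and (6) holds everywhere. Uniqueness of Laplace transforms gives $q=\mathcal N(0,vI)$. ∎

We can now finish the proof of Theorem 3. The compact case is Lemma 12, and the unbounded case follows from Lemmas 13 and 14. Lemma 10 gives the mean and covariance. For distinct $x,x'\in S$, integrating (1) along the segment between them gives $\langle\mu_a(x)-\mu_a(x'),x-x'\rangle>0$. So $\kappa>0$ on $(0,1)$, and $\omega=1/\kappa$ satisfies (3) at every variance. ∎

### A.3 Proofs of Corollaries 4 and 5

For Corollary 4, type (G) is realignable with $\omega=1/\kappa_v$. Suppose instead that $q$ satisfies the hypothesis of Theorem 3, is of type (S), and has connected support. Then $S$ lies in one centered sphere, so the posterior at $x$ is proportional to $e^{s\langle x,y\rangle}q$. For $x\in S$ and $e\perp x$, we get $\mathbb E[\langle e,Y\rangle e^{s\langle x,Y\rangle}]=0$ for all $s>0$. Uniqueness of Laplace transforms shows that $q$ is balanced.

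Conversely, let $q$ be balanced with connected support in a sphere of radius $R$. Then $\mu_a(x)$ is a multiple of $x$ for each $x\in S$. We must show that the multiple is positive and independent of $x$.

For each $m$, the polynomial $x\mapsto\mathbb E\langle x,Y\rangle^m$ has radial gradient on $S$. Its restriction to the sphere has finitely many critical values, so it is constant on the connected set $S$. Thus the law of $\langle x,Y\rangle$ does not depend on $x\in S$, and neither does $\kappa=\langle\mu_a(x),x\rangle/R^2$.

The vector $\mathbb EY$ is parallel to every point of $S$, so it is zero. Tilting by $e^{s\langle x,Y\rangle}$ strictly increases the mean of $\langle x,Y\rangle$. Hence $\kappa>0$, and $q$ is realignable at every variance.

For Corollary 5, the hypothesis and the analyticity of $\kappa$ on $[0,1)$ give $\kappa(a)=a=\kappa_1(a)$ for all $a$. Apply Lemma 14. The converse follows from $\mu_\beta=aAA^T$. ∎

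### A.4 Proof of Theorem 6

Write $b=b_\beta(x_*)$ and $e_r=D(x^r-x_*)$. Then $x^r=T(x_*+e_{r-1})$ and $e_r=\Phi(e_{r-1})$, where

$$
\Phi(e)=D\big(T(x_*+e)-x_*\big),\qquad e\in\operatorname{range}D.
$$

We have $\|DP_{x_*}D\|=\lambda^2<\rho$. By Lemma 9, we can choose $\delta$ and then $\beta_1$ so that the following hold for $\beta<\beta_1$. On the ball $\|e\|\le\delta$, the map $\Phi$ is $\rho$-Lipschitz and $T(x_*+\cdot)$ is $2$-Lipschitz. Also $\|b\|\le(1-\rho)\delta$.

Since $\Phi(0)=Db$, the map $\Phi$ is a contraction of this ball into itself. Its fixed point $\hat e$ satisfies $\|\hat e\|\le\|b\|/(1-\rho)$. Put $\hat x=T(x_*+\hat e)$. Then $\|x^r-\hat x\|\le2\|e_{r-1}-\hat e\|\le4\delta\rho^{r-1}$.

Finally, $\|\hat x-x_*-b\|\le2\|\hat e\|$. The bound $\|\hat e\|\le\|b\|/(1-\rho)$ gives the upper estimate. The bound $\|\hat e\|=\|D(\hat x-x_*)\|\le\|\hat x-x_*\|$ gives the lower estimate. ∎

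### A.5 Proof of Theorem 7

The expansion in part 1 follows from Lemma 9 and $1/a=1+\beta/2+O(\beta^2)$. Its tangential part is $\nabla_S(\log f+\|x\|^2/2)$, and its normal part is $(H+x^\perp)/2$. Since $S$ is connected, this proves part 1.

For part 2, assume $H=-x^\perp$ and $f\propto e^{-\|x\|^2/2}$. By (11) with $v=1$, the posterior at $x$ is proportional to $e^{-\|y-ax\|^2/2\beta}\,\mathrm{vol}$. Define

$$
F_\beta(x)=(2\pi\beta)^{-k/2}\int_Se^{-\|y-ax\|^2/2\beta}\,d\mathrm{vol}(y),\qquad W(x,y)=N_y(ay-x).
$$

*Integration by parts.* Let $X$ be an affine vector field. Apply the first variation formula $\int\operatorname{div}_S\Xi=-\int\langle\Xi,H\rangle$ to $\Xi=e^{-\|y-ax\|^2/2\beta}X$. Radial cutoffs justify this, because $S$ is closed, $\|H(y)\|\le\|y\|$, and the second moment is finite. Rearranging gives

$$
\mathbb E_x\big[\langle Y-ax,X(Y)\rangle-\beta\operatorname{div}_SX(Y)\big]=a\,\mathbb E_x\langle W(x,Y),X(Y)\rangle. \tag{13}
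$$

We use three special cases.

- Constant fields give $b_\beta(x)=\mathbb E_xW(x,Y)$.
- The same calculation at $a=0$, with $X(y)=y$, gives $\mathbb E_q\|Y\|^2=k$.
- The field $X(y)=y-x/a$ gives Huisken's monotonicity formula [Hui90] in the form
$$
2\beta^2\partial_\beta\log F_\beta(x)=\mathbb E_x\langle Y-ax,Y-x/a\rangle-k\beta=\mathbb E_x\|W(x,Y)\|^2\ge0.
$$

Letting $\beta\uparrow1$ shows that $F_\beta(x)\le(2\pi)^{-k/2}\int_Se^{-\|y\|^2/2}\,d\mathrm{vol}<\infty$ for all $x$ and $\beta$. Also $F_\beta\to1$ pointwise on $S$ as $\beta\to0$.

*An exact identity.* The measure

$$
\Pi(dx,dy)=(2\pi\beta)^{-k/2}e^{-\|y-ax\|^2/2\beta}\,q(dx)\,\mathrm{vol}(dy)
$$

is symmetric in $x$ and $y$. Its marginals are $F_\beta q$, so it has finite second moments. Given either variable, the other has the posterior law. Write

$$
\|W\|^2=a\langle ay-x,y^\perp\rangle-\langle W,x\rangle.
$$

Given $y$, the mean of $ay-x$ is $-ab_\beta(y)$. Given $x$, the mean of $W$ is $b_\beta(x)$. Therefore

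$$
\int\|W\|^2\,d\Pi=-\int\big\langle b_\beta(x),\,x+a^2x^\perp\big\rangle F_\beta(x)\,dq(x). \tag{14}
$$

If $b_\beta=0$ on $S$, then $N_y(ay-x)=0$ for all $x,y\in S$. Taking $x=y$ gives $N_yy=0$, and hence $N_yx=0$ for all $x\in S$. So $S$ lies in a $k$-dimensional linear subspace. It is open and closed in that subspace, so it equals the subspace.

*The lower bound.* Fix $y\in S$, and parametrize nearby points of $S$ as a graph over the tangent space:

$$
x=y+\sqrt\beta\,g+\tfrac\beta2\mathrm{II}(g,g)+O(\beta^{3/2}),\qquad g\in T_yS.
$$

For fixed $g$, we have $\|x-ay\|^2/\beta\to\|g\|^2$ and $W/\beta\to(H-\mathrm{II}(g,g))/2$. For standard Gaussian $g$, we have $\mathbb E\|H-\mathrm{II}(g,g)\|^2=2|\mathrm{II}|^2$. By the symmetry of $\Pi$ and Fatou's lemma,

$$
\liminf_{\beta\to0}\beta^{-2}\int\|W\|^2\,d\Pi\ge\tfrac12\mathbb E_q|\mathrm{II}|^2.
$$

The right side of (14) is at most $2\|b_\beta\|_{L^2(q)}\,\|xF_\beta\|_{L^2(q)}$. By dominated convergence, the last factor tends to $\sqrt k$. This proves part 2. ∎

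### A.6 Proof of Theorem 8

By Corollary 4 and Theorem 3, Assumption 2 holds. Also $b_\beta=0$ on $S$, and $\omega\to1$ by Lemma 10. Let $R$ be the radius of the sphere containing $S$. All iterates have norm at most $\omega R$. By Theorem 6, it suffices to show that $\|e_r\|\le\delta$ after a bounded number of rounds.

On the sphere, the posterior at an input $\xi$ is proportional to $e^{-s\|y-\xi\|^2/2}q$, where $s=a/\beta\to\infty$.

*Case 1.* We adapt the projection argument of [Blu11]. The inputs $\xi=x_*+e_r$ lie in a fixed bounded set. Fix $\varepsilon>0$. Some ball around $x_*$, which has positive mass, satisfies $\|y-\xi\|^2\le\|x_*-\xi\|^2+\varepsilon/2$ for all these inputs. So, uniformly in $\xi$, the event

$$
\|Y-\xi\|^2\le\|x_*-\xi\|^2+\varepsilon
$$

has posterior probability $1-O(e^{-s\varepsilon/4})$. On this event, $h=Y-x_*$ satisfies

$$
\|h\|^2\le2\langle Dh,e_r\rangle+\varepsilon\le2\Lambda\|h\|\|e_r\|+\varepsilon.
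$$

Hence $\|Dh\|\le\Lambda\|h\|\le2\Lambda^2\|e_r\|+\sqrt\varepsilon$. Average over the posterior, take $\varepsilon$ small, and then take $\beta$ small. This gives

$$
\|e_{r+1}\|\le2\Lambda^2\|e_r\|+(1-2\Lambda^2)\,\delta/2.
$$

Since $2\Lambda^2<1$, the claim follows.

*Case 2.* For $\xi=(I-D)x_*$,

$$
\|y-\xi\|^2=\|(I-D)(y-x_*)\|^2+\|Dy\|^2.
$$

By hypothesis, $x_*$ is the unique minimizer on the compact set $S$. So $x^0\to x_*$ as $\beta\to0$, and $\|e_0\|\le\delta$ for small $\beta$. ∎

## Appendix B. Examples

**The two-sphere.** Let $q$ be uniform on the centered sphere of radius $R$ in $\mathbb R^3$. For $x\in S$, the variable $\langle x,Y\rangle/R^2$ is uniform on $[-1,1]$. Therefore

$$
\kappa=\coth\tau-\frac1\tau,\qquad \tau=\frac{aR^2}\beta.
$$

The coefficient $\omega=1/\kappa$ leaves no bias. The coefficient $1/a$ leaves $b_\beta(x)=\beta(\tfrac12-R^{-2})x+O(\beta^2)$. At the self-shrinking radius $R=\sqrt2$,

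$$
b_\beta(x)=-\frac{(1-a)^2}{2a^2}\,x+O(e^{-c/\beta}),\qquad \|b_\beta(x)\|\sim\frac{\beta^2}{4\sqrt2}.
$$

Here $k=2$ and $|\mathrm{II}|^2=1$, so equality holds in Theorem 7.

**An exceptional variance.** Fix $\beta$. The function $\coth\tau-1/\tau$ increases from $0$ to $1$, so some radius gives $\kappa=a$. The denoiser of a product measure acts on each factor separately. Hence the product of this sphere with $\mathcal N(0,1)$ satisfies (3) at this $\beta$, with $\omega=1/a$. It is of neither type (G) nor type (S).

**Several radii.** Let the coordinates of $Y$ be independent, with a common symmetric law whose support is $\{-1,0,1\}$. The denoiser applies one odd increasing function to each coordinate, so (3) holds for every $\beta$. Thus case (S) can involve several spheres.

**Phase synchronization.** Let $Y=(z_i\bar z_j)_{i<j}$, where $z_1,\dots,z_n$ are independent and uniform on the unit circle. The support is a torus of dimension $n-1$. View its points as Hermitian matrices with zero diagonal. Conjugation by diagonal unitaries acts transitively. Permutations fix the point with all entries equal to one, and their common fixed vectors are its real multiples. So $q$ is balanced.

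Mask any set of complex entries. Then $\|Dy\|$ is constant on $S$. The known entries determine the sample exactly when they form a connected graph on $\{1,\dots,n\}$. A tangent vector at $y$ has entries $\mathrm i(\theta_i-\theta_j)y_{ij}$, so it cannot vanish on a connected graph without vanishing everywhere. Hence $\lambda<1$, and case 2 of Theorem 8 applies.

There are finitely many masks, and the transitive action commutes with all of them. So one sufficiently small $\beta$, depending only on $n$, gives exact recovery of every sample under every mask that determines it.
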